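\documentclass[runningheads]{llncs}

\usepackage{amsmath,amssymb}

\newcommand{\At}{\mathcal{A}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\db}{\mathit{db}}
\newcommand{\eps}{\varepsilon}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\defnt}[1]{\textbf{#1}}

\title{A Local-to-Global Principle for Closed Pattern Mining under Threshold Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Local-to-Global Principle for Closed Pattern Mining}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Queries on closed patterns combine thresholds on frequencies, sizes and sums of values. Database transposition exchanges monotonic and anti-monotonic thresholds, but it does not tell which combinations can be mined in time polynomial in the size of the answer.

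We show that this depends on the local shape of the query. A query defines a region in the space of relative sizes and frequencies. Suppose that the region contains, within a fixed radius of each of its points, everything above the point, everything below it, or a half-space with a nonnegative normal. We prove that its closed patterns can then be listed in incremental quadratic time, and with polynomial delay if no half-space is needed. For Boolean combinations of linear thresholds in general position we prove the converse: if the condition fails, no output-polynomial algorithm exists unless P${}={}$NP. In particular, such a conjunction of a monotonic and an anti-monotonic constraint is tractable exactly when their two borders do not meet.
\end{abstract}

\section{Introduction}

A constraint is pushed into a mining algorithm so that the cost follows the number of patterns which the user asked for. For closed patterns and an anti-monotonic constraint, such as minimum frequency, this is guaranteed: a depth-first search lists the solutions with polynomial delay~\cite{lcm,boley}. Jeudy and Rioult~\cite{jr} showed that transposing the database exchanges monotonic and anti-monotonic constraints, so the guarantee extends to monotonic ones.

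Their main target, however, was complex constraints, built by conjunction and disjunction from thresholds on frequency, size or aggregates. These are the queries of inductive databases~\cite{djlm}. The transposed form of a complex constraint is as complex as the original. Algorithms which prune with several parts of a query~\cite{dualminer,exante,dminer} come with no bound in terms of the answer, and each part may have exponentially many solutions while the query has none.

The complexity results that we know concern isolated constraints. Minimum size together with minimum frequency contains the balanced biclique problem, which is NP-complete~\cite{gj}. Boros et al.~\cite{bgkm} and Bessiere et al.~\cite{bbl} proved hardness for maximal frequent patterns and for patterns which are closed relative to arbitrary user constraints. On the positive side, Korhonen~\cite{korhonen} lists the small minimal separators of a graph in incremental quadratic time. His result covers one constraint which is neither monotonic nor anti-monotonic, namely that size plus frequency reaches a threshold. Approximate enumeration~\cite{kkw} handles other weight bounds, but may output patterns which violate them.

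This leaves three questions.
\begin{enumerate}
\item Which property of a complex constraint can replace monotonicity?
\item Does this property allow us to list exactly the solutions, in every database, in time polynomial in their number?
\item Is it necessary?
\end{enumerate}

Our answer to the first is a local condition, which we call \emph{pushability}. Near each of its points, the constraint must contain a piece of one of the three tractable kinds above, and the kind may change from point to point. Theorem~\ref{th:algo} answers the second question positively, for any fixed number of weighted sizes and frequencies and for constraints which need not be linear. Theorem~\ref{th:dich} answers the third. For every and/or combination of linear thresholds, and all threshold values outside finitely many hyperplanes, either the query is pushable or it cannot be mined in output-polynomial time unless P${}={}$NP. Both a database and its transpose are needed in the proof, since one controls the changes in frequency and the other the changes in size.

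Section~\ref{sec:def} gives the definitions. Section~\ref{sec:push} introduces pushable constraints and locates their solutions in lattices with small steps. Section~\ref{sec:mining} reduces an arbitrary database to such lattices and gives the algorithm. Section~\ref{sec:linear} classifies the linear queries, and Sec.~\ref{sec:conc} concludes.

\section{Definitions}
\label{sec:def}

We use the notation of~\cite{jr}. A \defnt{database} is a relation $\db\subseteq\At\times\Ob$ between $m$ attributes and $n$ objects. An attribute $a$ and an object $o$ are in \defnt{conflict} if $(a,o)\notin\db$.

\subsection{Galois Connection}

For $A\subseteq\At$, let $g(A)$ be the set of objects in conflict with no element of $A$. Define $f(O)\subseteq\At$ for $O\subseteq\Ob$ in the same way. A \defnt{concept} is a pair $X=(A_X,O_X)$ with $A_X=f(O_X)$ and $O_X=g(A_X)$. The sets $A_X$ are the closed itemsets.

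Concepts are ordered by inclusion of the sets $A_X$. They form a lattice with least element $\bot$ and greatest element $\top$. We write $[P,Q]$ for an interval of this lattice, $[a]$ for the least concept containing the attribute $a$, and $[o]$ for the greatest concept containing the object $o$. A concept $Y$ \defnt{covers} $X$ if $X<Y$ and nothing lies between them; $X$ and $Y$ are then \defnt{adjacent}. \defnt{Transposition} exchanges attributes and objects and reverses the order.

\begin{property}\label{prop:basic}
The following facts hold, as do their transposed forms.
\begin{enumerate}
\item $O_{X\vee Y}=O_X\cap O_Y$ and $A_{X\vee Y}\supseteq A_X\cup A_Y$.
\item If $Y$ covers $X$, then $Y=X\vee[a]$ for every $a\in A_Y\setminus A_X$. Hence the concepts adjacent to $X$, and a maximal chain through $X$, can be computed in polynomial time.
\item $[P,Q]$ is the concept lattice of the restriction of $\db$ to $A_Q\times O_P$.
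\item Given nonnegative weights $w$ on $\At\cup\Ob$, let $w(X)=w(A_X)+w(O_X)$. A concept $M$ of maximum weight can be computed in polynomial time, and $w(M\vee X)\ge w(X)$ for every concept $X$.
\end{enumerate}
\end{property}

The first three facts are standard~\cite{gw}. For the last, the concepts are the maximal independent sets of the bipartite graph of conflicts, so $M$ is found by a minimum cut~\cite{schrijver}. Fact~1 gives $w(M\vee X)+w(M\wedge X)\ge w(M)+w(X)$, and $w(M\wedge X)\le w(M)$.

\subsection{Constraints}

The database comes with $r\ge1$ weight functions $\mu_1,\dots,\mu_r$ on $\At$ and $s\ge1$ weight functions $\nu_1,\dots,\nu_s$ on $\Ob$. Each is rational, nonnegative and of total weight~1. Put $d=r+s$ and $K=[0,1]^d$. The \defnt{profile} of a pair $X=(A,O)$ is
$$p(X)=(x,y)=\bigl(\mu_1(A),\dots,\mu_r(A),\ \nu_1(O),\dots,\nu_s(O)\bigr)\in K .$$
Uniform weights give the relative size and the relative frequency. Other weights give the frequency in a class of objects, or a normalized SUM aggregate.

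We order $K$ by $(x,y)\preceq(x',y')$ if $x\le x'$ and $y\ge y'$ coordinatewise, so that $X\le Y$ implies $p(X)\preceq p(Y)$. Distances use the maximum norm. For points $z,q\in K$, we write $[z,q]$ for the line segment and $[z,q)$ for this segment without $q$.

A \defnt{constraint} is a topologically closed set $\Omega\subseteq K$ with a polynomial-time membership test. Its complement in $K$ is denoted $\Gamma$. A \defnt{solution} is a concept whose profile lies in $\Omega$. The constraint is \defnt{monotonic} if it is upward closed for $\preceq$, and \defnt{anti-monotonic} if it is downward closed.

In the \defnt{mining problem} for $\Omega$, the constraint is fixed, the input is a weighted database of bit size $N$, and every solution must be listed once. We use the usual measures of efficiency~\cite{jyp}. An algorithm is \defnt{output-polynomial} if its total time is polynomial in $N$ and the number of solutions. It is \defnt{incremental quadratic} if, for every $k\ge1$, it has listed $k$ solutions or finished within time $k^2N^{O(1)}$. It has \defnt{polynomial delay} if it never runs for more than $N^{O(1)}$ steps without listing a solution or finishing.

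\begin{example}\label{ex:window}
Take attributes $a_1,\dots,a_m$ and objects $o_1,\dots,o_m$, where $o_i$ is in conflict with $a_i$ only. Replace $o_1$ by $3(m-1)$ copies and use uniform weights. Every itemset is closed. Its relative frequency $y$ is at most $1/4$ if it contains $a_1$, and at least $3/4$ otherwise. Each of the constraints $y\ge0.4$ and $y\le0.6$ has $2^{m-1}$ solutions, and their conjunction has none.
\end{example}

\section{Pushable Constraints}
\label{sec:push}

\subsection{Definition and Properties}

\begin{definition}[Pushable constraint]
Let $0<\rho\le1$ be rational, and let $\Lambda$ be a finite set of nonzero rational vectors with $d$ nonnegative coordinates. A constraint $\Omega$ is \defnt{pushable} with radius $\rho$ and normals $\Lambda$ if, for every $u\in\Omega$, it contains all the points of $K$ within distance $\rho$ of $u$ in one of the following sets:
\begin{itemize}
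\item the upper cone $\set{q\mid q\succeq u}$;
\item the lower cone $\set{q\mid q\preceq u}$;
\item a half-space $\set{q\mid \lambda\cdot q\ge\lambda\cdot u}$ with $\lambda\in\Lambda$.
\end{itemize}
We fix one such set for each $u$ and call it the \defnt{push} at $u$.
\end{definition}

The definition is invariant under transposition. Monotonic and anti-monotonic constraints are pushable with $\Lambda=\emptyset$. So is the constraint $0.4\le y\le0.6$ of Ex.~\ref{ex:window}, with radius $0.1$: take the upper cone if $y\ge0.5$ and the lower cone otherwise.

In this section and the next, $\Omega$ is pushable with radius $\rho$ and normals $\Lambda$. We start with three facts about its complement $\Gamma$.

\begin{lemma}\label{lem:short}
If $q\preceq q'$ lie in $\Gamma$ and $\norm{q-q'}\le\rho$, then $[q,q']\subseteq\Gamma$.
\end{lemma}
\begin{proof}
The push at a point of $\Omega\cap[q,q']$ would contain $q$ or $q'$. \qed
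\end{proof}

\begin{lemma}\label{lem:limit}
Let $q_j\to q$, with $[z,q_j]\subseteq\Gamma$ for all $j$.
\begin{enumerate}
\item If $[z,q)$ meets $\Omega$, then the push at its first point in $\Omega$ is not a half-space.
\item If $q_j\succeq z$ for all $j$, or $q_j\preceq z$ for all $j$, then $[z,q)\subseteq\Gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that $[z,q)$ meets $\Omega$. As $\Omega$ is closed, there is a first such point $u=z+\theta_0(q-z)$, with $0<\theta_0<1$. Choose $\theta\in(\theta_0,1)$ so that $v=z+\theta(q-z)$ is within $\rho/2$ of $u$. The points $v_j=z+\theta(q_j-z)$ lie in $\Gamma$ and tend to $v$. Hence they lie outside the push at $u$ for large $j$. So do the points of the segment just before $u$.

If the push is a half-space with normal $\lambda$, the points before $u$ show that $\lambda\cdot(q-z)>0$. Then $\lambda\cdot v_j>\lambda\cdot u$ for large $j$, a contradiction. This proves~1.

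For~2, assume $q_j\succeq z$, the other case being its transposed form. The points before $u$ are $\preceq u$, so the push is not the lower cone. Also $v_j\succeq u$ for large $j$. Indeed, in a coordinate where $q$ and $z$ differ, $v$ is strictly beyond $u$. In any other coordinate $u$ agrees with $z$, and $v_j\succeq z$. So the push is not the upper cone either, and $u$ cannot exist. \qed
\end{proof}

The next lemma turns the local condition into a global one. Its proof adapts the connectedness argument behind the Tietze--Nakajima theorem, which derives convexity from local convexity~\cite{tietze}.

\begin{lemma}[Separation]\label{lem:sep}
Let $z\preceq z'$ and $B=\set{q\mid z\preceq q\preceq z'}$. Suppose that $z$ and $z'$ lie in the same connected component $G$ of $\Gamma\cap B$. Then for every $c\in B\setminus G$ there is $\lambda\in\Lambda$ such that $\lambda\cdot q<\lambda\cdot c$ for all $q\in G$.
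\end{lemma}
\begin{proof}
The set $\Gamma\cap B$ is open in the convex set $B$. Hence $G$ is open in $B$, and $\overline G\setminus G\subseteq\Omega$. Call a point $z_0\in G$ a \emph{center} if $[z_0,q)\subseteq G$ for every $q\in\overline G$.

Let $V(z_0)=\set{q\in B\mid[z_0,q]\subseteq\Gamma}$, which is a nonempty open subset of $G$. To show that $z_0$ is a center, it suffices to show that $[z_0,q)\subseteq\Gamma$ for every $q\in\overline{V(z_0)}$. Indeed, $V(z_0)$ is then also closed in $G$, and so equals $G$.

By Lemma~\ref{lem:limit}.2, $z$ and $z'$ are centers. Let $u\in\overline G\setminus G$. The segments $[z,u)$ and $[z',u)$ lie in $\Gamma$, the first in the lower cone of $u$ and the second in its upper cone. So the push at $u$ is a half-space.

Now let $z_0\in G$ and $q\in\overline{V(z_0)}$. If $[z_0,q)$ met $\Omega$, its first point in $\Omega$ would belong to $\overline G\setminus G$, contrary to Lemma~\ref{lem:limit}.1. So every point of $G$ is a center.

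Finally, let $u$ be the first point of $[z,c]$ outside $G$. It lies in $\overline G\setminus G$; let $\lambda$ be the normal of its push. For $q\in G$ the segment $[q,u)$ lies in $\Gamma$, so $\lambda\cdot q<\lambda\cdot u$. The case $q=z$ shows that $\lambda\cdot u\le\lambda\cdot c$. \qed
\end{proof}

\subsection{Solutions in a Fine Lattice}

\begin{definition}[Fine lattice]
Let $L$ be a finite lattice with an order-preserving map $\pi=(x,y)$ to $K$. It is \defnt{fine} if
\begin{itemize}
\item $\norm{y(X)-y(X_1\vee X_2)}\le\rho$ whenever $X_1$ and $X_2$ cover $X$, and
\item $\norm{x(Y)-x(Y_1\wedge Y_2)}\le\rho$ whenever $Y$ covers $Y_1$ and $Y_2$.
\end{itemize}
An element $X$ is \defnt{admissible} if $\pi(X)\in\Omega$.
\end{definition}

We allow $X_1=X_2$ and $Y_1=Y_2$. Thus adjacent elements of a fine lattice have images within distance $\rho$.

\begin{lemma}\label{lem:homotopy}
Let $L$ be fine, and let $\HH\subseteq L$ be a nonempty set avoided by some maximal chain. Then there are $X\le C\le Y$ with $C\in\HH$ and $\norm{\pi(X)-\pi(Y)}\le\rho$, such that $X$ and $Y$ lie on a maximal chain of $L$ avoiding $\HH$.
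\end{lemma}
\begin{proof}
Call a maximal chain of $L$ \emph{clean} if it avoids $\HH$. Consider the intervals which meet $\HH$ and whose two ends lie on a common clean chain; $[\bot,\top]$ is one. Let $[X,Y]$ be minimal among them, with clean chain $\gamma$, and let $C\in\HH\cap[X,Y]$. Then $X<C<Y$. Let $X_1$ be the successor of $X$ on $\gamma$, and let $X_2\le C$ cover $X$. We claim that $X_1\vee X_2=Y$.

Otherwise $Y$ covers some $Y'\ge X_1\vee X_2$. By minimality, $[X_1,Y]$ avoids $\HH$. Rerouting $\gamma$ inside this interval gives a clean chain through $X$, $Y'$ and $Y$. By minimality again, $[X,Y']$ avoids $\HH$. Rerouting inside $[X,Y']$ gives a clean chain through $X_2$ and $Y$. But $[X_2,Y]$ contains $C$, which contradicts minimality.

Hence $\norm{y(X)-y(Y)}\le\rho$. The transposed argument writes $X$ as the meet of two elements covered by $Y$, and gives $\norm{x(X)-x(Y)}\le\rho$. \qed
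\end{proof}

It follows that a bounded number of chains reaches every group of admissible elements.

\begin{proposition}\label{prop:seed}
Let $L$ be fine, let $\gamma_0$ be a maximal chain, and let $\HH$ be a nonempty set of admissible elements.
\begin{enumerate}
\item Suppose that $\Lambda=\emptyset$, and that $\HH$ contains every admissible element adjacent to one of its elements. Then $\gamma_0$ meets $\HH$.
\item Suppose that $\HH$ contains every admissible element comparable with one of its elements. For each $\lambda\in\Lambda$, let $\gamma_\lambda$ be a maximal chain through an element $M_\lambda$ such that, for all $C\in\HH$,
\begin{equation}\label{eq:opt}
\lambda\cdot\pi(M_\lambda)\ge\lambda\cdot\pi(C)
\quad\text{and}\quad
\lambda\cdot\pi(M_\lambda\vee C)\ge\lambda\cdot\pi(C).
\end{equation}
Then $\gamma_0$ or one of the chains $\gamma_\lambda$ meets $\HH$.
\end{enumerate}
\end{proposition}
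\begin{proof}
Assume that $\gamma_0$ avoids $\HH$. Take $X\le C\le Y$ and a clean chain $\gamma$ through $X$ and $Y$ from Lemma~\ref{lem:homotopy}.

In case~1 the push at $\pi(C)$ is a cone. If it is the upper cone, every element of $[C,Y]$ is admissible, and a sequence of covers from $C$ to $Y$ gives $Y\in\HH$. If it is the lower cone, we get $X\in\HH$. Both are impossible.

In case~2, list the elements of $\gamma$ from $\bot$ to $X$ and then from $Y$ to $\top$. They are comparable with $C$ and not in $\HH$, so none is admissible. Consecutive elements of the list have images within distance $\rho$. By Lemma~\ref{lem:short}, the points $z=\pi(\bot)$ and $z'=\pi(\top)$ are joined by a path in $\Gamma\cap B$, where $B$ is the box of Lemma~\ref{lem:sep}. Let $G$ be their component, and apply that lemma to $c=\pi(C)$. For the resulting $\lambda$, condition~\eqref{eq:opt} shows that neither $\pi(M_\lambda)$ nor $\pi(M_\lambda\vee C)$ lies in $G$.

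The part of $\gamma_\lambda$ from $\bot$ to $M_\lambda$ therefore contains an admissible element $Z_1$, since otherwise Lemma~\ref{lem:short} would join $\pi(M_\lambda)$ to $z$ in $\Gamma\cap B$. For the same reason, a sequence of covers from $M_\lambda\vee C$ to $\top$ contains an admissible element $Z_2$. Now $C\le Z_2$ gives $Z_2\in\HH$, and $Z_1\le Z_2$ gives $Z_1\in\HH$. \qed
\end{proof}

\section{Closed Itemsets Mining}
\label{sec:mining}

A concept lattice is in general not fine, since one attribute may remove most of the objects. If a solution contains such an attribute, we can guess it, and only a bounded number of these guesses can follow each other. This is the idea of the fingerprints of Kleitman and Winston~\cite{kw}. If the solution does not contain the attribute, we cannot simply delete it, because this would change both closedness and profiles. We first deal with this difficulty.

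\subsection{Refinement of an Interval}

Put $\mu=\sum_i\mu_i$, $\nu=\sum_i\nu_i$, $\eps=\rho/3$ and $\delta=\eps^2/d$. The \emph{mass} of a set of attributes or of objects is its weight under $\mu$ or $\nu$. It is at most $d$.

Fix an interval $I=[P,Q]$. Throughout this subsection the database, and the operators $f$ and $g$, are restricted to $A_Q\times O_P$. An attribute or object is
\begin{itemize}
\item \defnt{light} if the elements in conflict with it have mass at most $\delta$;
\item \defnt{passive} if the light elements in conflict with it have mass more than $\eps$;
\item \defnt{medium} if it is neither light nor passive.
\end{itemize}
As $\delta\le\eps$, no element is both light and passive. A concept of $I$ is \defnt{light} if all its attributes and all its objects are light.

Delete the passive elements, and erase every conflict between two medium elements. Let $L_I$ be the concept lattice of the resulting database. For $X=(A,O)\in L_I$, define $X^+=(A^+,O^+)$ as follows. The set $A^+$ consists of $A$ and of the passive attributes in conflict with no light object of $O$. The set $O^+$ is defined by transposition. Finally, put $\pi(X)=p(X^+)$. The pair $X^+$ need not be a concept of $\db$, but it is one wherever we need it.

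\begin{proposition}\label{prop:refine}
\begin{enumerate}
\item The lattice $L_I$ is fine for the map $\pi$.
\item Every light concept $C$ of $I$ belongs to $L_I$, and $C^+=C$.
\item If $X\in L_I$ is comparable with a light concept $C$, then $X^+$ is a concept of $I$ comparable with $C$. If moreover $X^+$ is light, then $X^+=X$.
\end{enumerate}
\end{proposition}
\begin{proof}
1. The map $\pi$ preserves the order. Sum $\mu(a)\nu(o)$ over the conflicts between a passive attribute $a$ and a light object $o$. The sum is at most $d\delta=\eps^2$, and at least $\eps$ times the mass of the passive attributes. So the passive attributes have mass at most $\eps$, and by transposition so do the passive objects.

In the new database, the objects in conflict with any one attribute have mass at most $\eps$. This is clear for a light attribute, and a medium attribute keeps only its conflicts with light objects. If $X_1$ and $X_2$ cover $X$, then $X_1\vee X_2=X\vee[a_1]\vee[a_2]$ in $L_I$ for two attributes $a_1,a_2$. From $X$ to $X_1\vee X_2$, the set $O$ thus loses mass at most $2\eps$, and $O^+$ loses at most $3\eps=\rho$. The other condition follows by transposition.

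2. The conflicts of light elements with non-passive elements are unchanged, so $C\in L_I$. An attribute in conflict with no object of $O_C$ lies in $A_C$, so it is not passive. The same holds for objects, and thus $C^+=C$.

3. By transposition, assume $X=(A,O)\ge C$. Then $O\subseteq O_C$ consists of light objects. Hence $A$ is the non-passive part of $f(O)$, and $A^+=f(O)$.

A passive object is outside $O_C$, so it is in conflict with a light attribute of $A_C\subseteq A$. Hence $O^+=O$.

Finally, an object of $g(A^+)$ lies in $g(A_C)=O_C$. It is therefore light and in conflict with no element of $A$, so it lies in $O$. Thus $g(f(O))=O$, and $X^+$ is a concept above $C$. If it is light it has no passive element, so $X^+=X$. \qed
\end{proof}

We now choose chains in $L_I$. Let $\gamma_0$ be any maximal chain. For $\lambda=(\alpha,\beta)\in\Lambda$, give the weight $\sum_i\alpha_i\mu_i(a)$ to each attribute $a$ and $\sum_i\beta_i\nu_i(o)$ to each object $o$. Let $M_\lambda$ maximize the resulting weight $w$ on $L_I$, and let $\gamma_\lambda$ be a maximal chain through $M_\lambda$.

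We have $w(X)\le\lambda\cdot\pi(X)$ on $L_I$, with equality for light concepts. By Property~\ref{prop:basic}.4, condition~\eqref{eq:opt} therefore holds for every light concept $C$.

The \defnt{seeds} of $I$ are the pairs $X^+$, for $X$ on one of these chains, which are solutions in the original database. They can be computed in polynomial time.

\subsection{The Algorithm}

For a set $F$ of concepts, let $\PP(F)$ be the smallest set of concepts such that
\begin{itemize}
\item $\bot\in\PP(F)$, and $D\vee[a]\in\PP(F)$ for all $D\in F$ and $a\in\At$;
\item if $P\in\PP(F)$ and $\nu(O_P\setminus g(\set a))>\delta$, then $P\vee[a]\in\PP(F)$.
\end{itemize}
Define $\QQ(F)$ by transposition, starting from $\top$ and the concepts $D\wedge[o]$. Each use of the second rule lowers $\nu(O_P)$ by more than $\delta$. With $h=1+\lfloor 9d^2/\rho^2\rfloor$, this gives
\begin{equation}\label{eq:size}
|\PP(F)|\le(|F|+1)(m+1)^h,\qquad |\QQ(F)|\le(|F|+1)(n+1)^h .
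\end{equation}
An \defnt{$F$-interval} is an interval $[P,Q]$ with $P\in\PP(F)$, $Q\in\QQ(F)$ and $P\le Q$. The algorithm is the following.

\medskip
\noindent
1\quad $F:=\emptyset$\\
2\quad while some $F$-interval $I$ has not been processed\\
3\qquad forall seeds $Z$ of $I$ with $Z\notin F$\\
4\qquad\quad output $Z$ and add it to $F$\\
5\qquad mark $I$ as processed
\medskip

\begin{theorem}\label{th:algo}
Let $\Omega$ be pushable with radius $\rho$ and normals $\Lambda$. Its mining problem is solved in incremental quadratic time: after $k^2N^{O(d^2/\rho^2)}$ steps and tests of $\Omega$, the algorithm has listed $k$ solutions or finished. If $\Lambda=\emptyset$, the problem can be solved with a delay of $N^{O(d^2/\rho^2)}$ steps and tests.
\end{theorem}
\begin{proof}
The algorithm outputs only solutions, each at most once. The time bound follows from~\eqref{eq:size}. Let $F$ be the final set, and suppose that some solution is \emph{missing} from $F$. Since $[\bot,\top]$ is an $F$-interval, there is a minimal $F$-interval $I=[P,Q]$ containing a missing solution. Let $\HH$ be the set of missing solutions in $I$, and let $C\in\HH$.

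First, $C$ is light in $I$. If some $a\in A_C$ were not light, $[P\vee[a],Q]$ would be a smaller $F$-interval containing $C$. Objects are treated by transposition. By Prop.~\ref{prop:refine}.2, $\HH$ is thus a set of admissible elements of $L_I$.

Second, no $D\in F\cap I$ is comparable with $C$. If $D<C$, take $a\in A_C\setminus A_D$; then $[D\vee[a],Q]$ is a smaller $F$-interval containing $C$. The case $D>C$ is the transposed one.

Now let $X\in L_I$ be admissible and comparable with $C$. By Prop.~\ref{prop:refine}.3, $X^+$ is a solution in $I$ comparable with $C$. It is missing by the second point, and light by the first, so $X=X^+\in\HH$. Proposition~\ref{prop:seed}.2 therefore applies, and one of the chosen chains of $L_I$ meets $\HH$. A missing solution is then a seed of $I$, which is impossible because $I$ was processed.

For $\Lambda=\emptyset$ we use only the $\emptyset$-intervals, of which there are $N^{O(h)}$. Call two solutions \emph{neighbors} if they are $X^+$ and $Y^+$ for adjacent elements $X,Y$ of $L_I$, for some $\emptyset$-interval $I$. Since $X$ is recovered from $X^+$ by deleting the passive elements, the neighbors of a solution can be computed in time $N^{O(h)}$. Run a breadth-first search from the seeds of all $\emptyset$-intervals, and output each solution when it leaves the queue. The delay is $N^{O(h)}$.

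Suppose that this search misses a solution. Take a minimal $\emptyset$-interval $I$ containing one, and define $\HH$ as before. The first point still holds. Let $X\in L_I$ be admissible and adjacent to $C\in\HH$. Then $X^+$ is a solution in $I$ and a neighbor of $C$, so it is missing too. Hence it is light, and $X=X^+\in\HH$. By Prop.~\ref{prop:seed}.1, a seed of $I$ is missing, a contradiction. \qed
\end{proof}

\begin{remark}
If the weights have a common denominator $R=N^{O(1)}$, as uniform weights do, the set of normals may even be infinite. In Prop.~\ref{prop:seed}, $\lambda$ only has to separate $c$ from the points $q\in G$ of the grid $R^{-1}\mathbb{Z}^d$. The system $\lambda\ge0$, $\lambda\cdot R(c-q)\ge1$ for these $q$ is feasible by Lemma~\ref{lem:sep}, so it has a vertex. By Cramer's rule, a positive multiple of this vertex lies in $\set{0,\dots,d!\,R^d}^d$. The algorithm can use all the nonzero vectors of this set as normals.
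\end{remark}

Jeudy and Rioult also ask for all the itemsets satisfying a constraint, closed or not. They relax the constraint, regenerate and filter. For a pushable constraint the itemsets can be listed directly.

\begin{corollary}
The bounds of Th.~\ref{th:algo} also hold for listing all itemsets $A$ with $p(A,g(A))\in\Omega$.
\end{corollary}
\begin{proof}
For each attribute $a$, add an object of weight zero in conflict with $a$ only. Every itemset becomes closed and keeps its profile. \qed
\end{proof}

\section{Linear Queries}
\label{sec:linear}

An \defnt{atom} is an inequality $\ell(x,y)\ge t$, where $\ell(x,y)=\alpha\cdot x+\beta\cdot y$ is a nonzero rational form and $t$ is rational. It is \defnt{tight} at the points where equality holds. A \defnt{linear query} $\Phi$ is built from atoms with $\wedge$ and $\vee$, and $\Omega$ is the set of points of $K$ which satisfy it. An atom is
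\begin{itemize}
\item \defnt{monotonic} if $\alpha\ge0$ and $\beta\le0$;
\item \defnt{anti-monotonic} if $\alpha\le0$ and $\beta\ge0$;
\item a \defnt{perimeter} atom if $\alpha\ge0$ and $\beta\ge0$ are both nonzero;
\item \defnt{irregular} otherwise.
\end{itemize}
Transposition exchanges the first two kinds and preserves the other two.

\begin{definition}[Defect]
A \defnt{defect} of $\Phi$ is a point $z^*\in(0,1)^d$ near which $\Omega$ is defined by
\begin{enumerate}
\item a single irregular atom, tight at $z^*$; or
\item the conjunction of two atoms, tight at $z^*$ and with linearly independent forms, which are neither both monotonic nor both anti-monotonic.
\end{enumerate}
\end{definition}

Defects are found by inspecting the finitely many faces of the arrangement of the hyperplanes $\ell=t$. When $d=2$, they lie on the irregular edges of the region and at its mixed convex corners.

\subsection{Queries with a Defect}

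Let $e_i$ be the $i$th unit vector if $i\le r$, and its opposite if $i>r$. An atom is monotonic exactly when $\ell(e_i)\ge0$ for all $i$, and anti-monotonic exactly when $\ell(e_i)\le0$ for all $i$. A \emph{direction} is a vector $b=\sum_ib_ie_i$ with all $b_i>0$. In a graph $(V,E)$, we write $E(S)$ for the set of edges contained in $S\subseteq V$.

\begin{lemma}\label{lem:gadget}
Fix a rational point $z^*\in(0,1)^d$, a neighborhood $W$ of it, a rational direction $b$ and an index $j\le r$. Let a graph $(V,E)$, a rational $c>0$ and a rational vector $v$ be given, with numerators and denominators bounded by a polynomial in $|V|$. One can build in polynomial time a database whose concepts are $\bot$, $\top$ and one concept $X_S$ for each $S\subseteq V$, where for some $\kappa>0$
$$p(X_S)=z^*+\kappa\bigl(v+|S|\,b+c\,|E(S)|\,e_j\bigr)\in W .$$
The attributes are split into $r$ classes and the objects into $s$ classes, all of the same size, and each weight function is uniform on its own class.
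\end{lemma}
\begin{proof}
After multiplying $v$, $b$ and $c$ by a common denominator, we may assume that they are integral. Each class has $R$ members, where $R$ is a multiple of the denominators of $z^*$. Some members receive a subset of $V$ as a label:
\begin{itemize}
\item for each vertex, $b_i$ members of class $i$ are labeled by this vertex alone;
\item for each edge, $c$ members of class $j$ are labeled by this edge;
\item the empty set labels $Rz^*_i+v_i$ members of class $i$ if $i\le r$, and $Rz^*_i+v_i-b_i|V|$ members if $i>r$.
\end{itemize}
The other members are unlabeled. For a large enough polynomial $R$, each class has members with an empty label and unlabeled members. A labeled attribute and a labeled object are in conflict when their labels meet. An unlabeled element is in conflict with every element of the other side.

Let $A$ be a nonempty set of labeled attributes, and let $S$ be the union of their labels; every $S\subseteq V$ arises in this way. Then $g(A)$ is the nonempty set of objects with a label disjoint from $S$. Each vertex outside $S$ labels one of them, so $f(g(A))$ is the set of attributes with a label contained in $S$. This defines $X_S$. For any other $A$, the set $g(A)$ is $\Ob$ or $\emptyset$.

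Counting members gives the stated profile with $\kappa=1/R$. It lies in $W$ for all $S$ once the polynomial $R$ is large enough. \qed
\end{proof}

\begin{proposition}\label{prop:hard}
If $\Phi$ has a defect, its mining problem has no output-polynomial algorithm unless $\mathrm{P}=\mathrm{NP}$. This holds already for the uniform weights of Lemma~\ref{lem:gadget}.
\end{proposition}
\begin{proof}
Nearby points at which the same atoms are tight are also defects, so we may take the defect $z^*$ rational. Let $W$ be a neighborhood in which the one or two atoms define $\Omega$. Let a graph and an integer $1\le k\le|V|$ be given. We choose the parameters of Lemma~\ref{lem:gadget} so that some $X_S$ is a solution exactly when the graph has an independent set of size $k$, or exactly when it has a clique of size $k$. Both problems are NP-complete~\cite{gj}.

This suffices. A negative instance has at most two solutions. We can therefore run an output-polynomial algorithm for the time allowed for two solutions, answer yes if it has not stopped, and inspect its output otherwise.

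\emph{One irregular atom.} Its form $\ell$ has a negative coefficient. After transposing if necessary, $\ell(e_j)<0$ for some $j\le r$. Since the atom is not anti-monotonic, there is a rational direction $b$ with $\ell(b)=1$. Take $c=-1/\ell(e_j)$ and $v=-(k-\frac12)b$. Then $X_S$ is a solution if and only if $|S|-|E(S)|\ge k$. Such an $S$ exists exactly when there is an independent set of size $k$, as one sees by deleting one end of each edge of $E(S)$.

\emph{Two atoms.} Let their forms be $\ell_1$ and $\ell_2$. After transposing if necessary, $\tau=\ell_1(e_j)\neq0$ for some $j\le r$. Put $\tau'=\ell_2(e_j)$.

There is a direction $b$ with $\ell_1(b)\ell_2(b)<0$. Indeed, if one of the forms vanishes at some direction, linear independence gives such a $b$ nearby. Otherwise each form has a constant sign on all directions. The two signs then differ, because the atoms are neither both monotonic nor both anti-monotonic. Take $b$ rational, and scale the atoms by positive constants so that $\ell_1(b)=\sigma$ and $\ell_2(b)=-\sigma$, with $\sigma=\pm1$.

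Let $\theta=\binom k2-\frac12$ if $\tau>0$, and $\theta=\frac12$ if $\tau<0$. Let $1/c=4(|E|+k^2)(|\tau|+|\tau'|)$. By linear independence, we can choose $v$ with $\ell_1(v)=-\sigma k-c\tau\theta$ and $\ell_2(v)=\sigma k+\frac12$. Then $X_S$ is a solution if and only if
$$\sigma(|S|-k)+c\tau(|E(S)|-\theta)\ge0
\quad\text{and}\quad
\tfrac12-\sigma(|S|-k)+c\tau'|E(S)|\ge0 .$$
The two terms containing $c$ are at most $1/4$ in absolute value. So the conditions hold exactly when $|S|=k$ and $\tau(|E(S)|-\theta)\ge0$. This says that $S$ is a clique of size $k$ if $\tau>0$, and an independent set of size $k$ if $\tau<0$. \qed
\end{proof}

\subsection{Classification}

A linear query is \defnt{generic} if the following forms are linearly independent at every $z\in K$: those of the atoms tight at $z$, together with the coordinate forms for which $z_i\in\set{0,1}$. A minimal dependence among these forms forces an affine relation among the thresholds. So for fixed forms, the query is generic for all threshold vectors outside finitely many hyperplanes.

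\begin{theorem}\label{th:dich}
Let $\Phi$ be a generic linear query.
\begin{enumerate}
\item If $\Phi$ has no defect, then it is pushable and can be mined in incremental quadratic time. If in addition it has no perimeter atom, it can be mined with polynomial delay.
\item If $\Phi$ has a defect, then it cannot be mined in output-polynomial time unless $\mathrm{P}=\mathrm{NP}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part~2 is Prop.~\ref{prop:hard}. For part~1, let $z\in K$, and let $W_z$ be an open neighborhood of $z$ in which the atoms not tight at $z$ keep their truth values. Substitute these values in $\Phi$. What remains is a monotone Boolean function of the tight atoms. It is the disjunction of its \emph{terms}, the minimal sets of atoms which make it true. Call a term \emph{pure} if its atoms are all monotonic (possibly none), or all anti-monotonic, or if it is a single perimeter atom.

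Suppose that a term $T$ is not pure. It has a subset $T_0$ consisting of one irregular atom, or of two atoms which are neither both monotonic nor both anti-monotonic. By genericity, there is a point $z^*\in W_z\cap(0,1)^d$ at which the atoms of $T_0$ are tight, those of $T\setminus T_0$ hold strictly, and the other atoms tight at $z$ fail. Since $T$ is minimal, $\Phi$ is equivalent near $z^*$ to the conjunction of $T_0$. Thus $z^*$ is a defect.

So all terms are pure. By compactness, there is a rational $\rho\in(0,1]$ such that every closed ball of radius $\rho$ in $K$ lies in some $W_z$. Let $u\in\Omega$, and choose $z$ for the ball around $u$. The point $u$ satisfies a term at $z$. According to the kind of this term, the upper cone, the lower cone, or the half-space with the normal of the perimeter atom is a push at $u$. Hence $\Omega$ is pushable, with the normals of the perimeter atoms as $\Lambda$, and Th.~\ref{th:algo} applies. \qed
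\end{proof}

\begin{remark}
Moving negations down to the atoms, as in~\cite{jr}, produces strict inequalities. The two complexity statements of Th.~\ref{th:dich} remain true if some atoms of a generic query are made strict. In Prop.~\ref{prop:hard}, the atoms of the defect are tight at no profile $p(X_S)$. For the algorithm, replace $\ell>t$ by $\ell\ge t+\eta$, where $\eta>0$ has polynomial bit size and is small enough to preserve the solutions of the given database. Cover $K$ by finitely many sets $W_z$ on which the non-tight atoms have a positive margin. The same terms and the same $\rho$ then work for all small $\eta$.
\end{remark}

The case emphasized in~\cite{jr,dualminer} takes a simple form. The \emph{border} of a constraint is its boundary relative to $K$.

\begin{corollary}
Let $\Omega_1$ be a monotonic and $\Omega_2$ an anti-monotonic constraint, linear or not. If their borders are disjoint, then $\Omega_1\cap\Omega_2$ can be mined with polynomial delay.

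Suppose instead that the borders meet, that $\Omega_1$ and $\Omega_2$ are built from monotonic and from anti-monotonic atoms respectively, and that their conjunction is generic. Then it has no output-polynomial algorithm unless $\mathrm{P}=\mathrm{NP}$.
\end{corollary}
\begin{proof}
If the borders are disjoint, choose $\rho$ so that no closed ball of radius $\rho$ meets both. Such a ball around a point of $\Omega_1\cap\Omega_2$ lies in $\Omega_2$ or in $\Omega_1$. The upper cone is a push in the first case, and the lower cone in the second.

At a point of both borders, every term of the conjunction contains a monotonic and an anti-monotonic atom. The proof of Th.~\ref{th:dich} then gives a defect. \qed
\end{proof}

Table~\ref{tab:ex} applies these results to some usual constraints. In the first six rows, $x$ is the relative size and $y$ the relative frequency. The seventh row compares the frequencies in two classes of objects. With two classes of attributes of equal size and of values 0 and 1, the last row says that $\mathrm{AVG}(A)\ge1/2$.

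\begin{table}
\caption{Complexity of mining the closed patterns of some linear queries. ``Hard'' means that no output-polynomial algorithm exists unless P${}={}$NP.}
\label{tab:ex}
\centering
\begin{tabular}{l@{\qquad}l}
Query & Complexity\\\hline
$0.40\le y\le0.41$ & polynomial delay\\
$|x-y|\le0.01$ & polynomial delay\\
$x+y\ge0.5\ \wedge\ (x,y)\notin(0.4,0.6)^2$ & incremental quadratic\\
$x+y\le0.5$ & hard (irregular atom)\\
$x\ge0.2\ \wedge\ y\ge0.2$ & hard (corner)\\
$x+y\ge0.5\ \wedge\ y\ge0.2$ & hard (corner)\\
$y_1-y_2\ge0.1$ & hard (irregular atom)\\
$x_2-x_1\ge0$ & hard (irregular atom)\\\hline
\end{tabular}
\end{table}

\section{Conclusion}
\label{sec:conc}

A constraint on sizes and frequencies can be mined in output-polynomial time as soon as it can be pushed within a fixed radius of each of its points. For generic linear queries this condition is also necessary, unless P${}={}$NP, and it can be read on the faces of the region that the query defines.

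The classification concerns fixed queries with relative thresholds. The exponent of the algorithm grows as the radius shrinks, and the algorithm stores its output. We make no claim that this exponent or the quadratic bound is optimal. Non-generic queries which are neither pushable nor have a defect are left unclassified. Some of them are tractable: $x_1\ge1\wedge y\ge1/2$ is a frequency constraint on an interval of the lattice. It also remains to extend the converse to nonlinear constraints.

\end{document}
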